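# Signaling in sensor networks with several hypotheses: threshold bounds under total positivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon sequential detection by sensors that exchange symbols over an arbitrary directed graph and share an arbitrary cost. Observations are independent given the hypothesis. For two hypotheses and one message per sensor, Nayyar and Teneketzis showed that some best response sends each message on a single interval of beliefs. This gives four thresholds for binary messages.

We extend their theorem to any finite number of hypotheses and to sensors that transmit repeatedly. The extension covers one-parameter exponential families with a totally positive base density, including Gaussian, Erlang, Poisson and binomial observations. In some globally optimal design, every such sensor compares the sum of its observations with finitely many message-dependent thresholds. If its parameter takes $k$ values, each stopping decision is made on at most $1+\lfloor (k-1)/2\rfloor(B-1)$ intervals. Here $B$ counts the ways the sensor could act from then on without using its own observations. For $k=2$ this is one interval, and no distributional assumption is needed.

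The bound is attained for every $k\ge3$ by single-message sensors that receive no messages. For single-message Erlang sensors in any network, with $k\ge3$ and the shape parameter fixed, the worst-case number of thresholds is at least linear and at most polynomial in the size of the sensor's decision table. Without total positivity, the number of intervals is unbounded already for three hypotheses and two time steps.

## I. Introduction

In decentralized detection, several sensors observe one environment and must reach decisions while exchanging only a few symbols. A sensor's strategy is a function of all its data, so the design problem is an optimization over functions. Structural results replace it by an optimization over finitely many thresholds.

With two hypotheses, such results are classical for *static* problems [2], [3]. In *sequential* problems, two thresholds suffice for one sensor [4] and for sensors that do not communicate [5]. Once sensors hear each other, silence also carries information. This is called *signaling*, and it can make the classical rule suboptimal [6], [7]. The most general exact result we know is due to Nayyar and Teneketzis [1]. On any graph, with the other strategies fixed, a sensor that stops and sends one of $M$ messages needs at most $2M$ thresholds per message history. Later work treats the computation of thresholds [8] and binary tests on acyclic networks [9].

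The theorem of [1] compares an affine stopping cost with a concave continuation cost on a line segment. Two restrictions are essential to that argument.

The first is that there are two hypotheses. With more, stopping regions are still convex in the belief simplex [10], and exponential families still have a low-dimensional statistic [11]. But the beliefs now lie on a curve, which a convex region can meet many times. Asymptotically optimal decentralized tests for this case are given in [12].

The second is that each sensor speaks once. A sensor that speaks repeatedly must compare two concave functions, and these can cross many times. The structural results of [13] restrict the sensors' memory. The lack of such results for sensors that remember their observations is noted in [7].

### A. Contributions

We remove both restrictions for exponential families with a totally positive base density. Theorem 3 bounds the number of thresholds explicitly, for all such sensors simultaneously, in an exactly optimal design. Its two-hypothesis case contains the theorem of [1] without additional assumptions.

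Theorem 2 gives lower bounds for single-message sensors. They match the interval bound exactly for sensors that receive no messages. For Erlang observations, they match the threshold bound up to a constant factor as the number of incoming links grows with the other parameters fixed.

Our tool is variation diminishing [14], [15]. Related arguments give monotone procedures in static problems [16]. Monotone centralized sequential tests of one-sided hypotheses are studied in [17], [18]. In a network, the effective costs can depend on the hypothesis in any way, and the continuation cost is a *sum* over incoming messages. Bounds on sign changes do not pass to sums. We handle this by running the induction on all sums of value functions at once. For Erlang observations, we also localize it along periods of silence.

### B. Organization

Section II gives the model and Section III the information states. Section IV contains the lower bounds and Section V the main theorem. Section VI discusses what remains open. Longer proofs are in the appendices.

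### C. Notation

Superscripts index sensors and are dropped when one sensor is under discussion. We write $Y_{1:t}=(Y_1,\dots,Y_t)$. Products of vectors are componentwise. Intervals may be unbounded or degenerate, and need not be closed.

A function on $\mathbb R$, $\mathbb Z$ or an interval *has at most $n$ thresholds* if its domain splits into $n+1$ intervals on each of which it is constant. Equivalently, it changes value at most $n$ times along every finite increasing sequence.

## II. Problem formulation

The hypothesis $H\in\{1,\dots,K\}$ has prior probabilities $p_h>0$. There are $N$ sensors and a finite horizon $T\ge2$. Given $H=h$, the observations $Y^i_t$ are independent over $i$ and $t$. Each has a density $f^i_t(\cdot|h)$ with respect to a $\sigma$-finite measure $\mu^i_t$. The variable $H$ may include a finite-valued disturbance common to the sensors.

### A. Communication and Decision Model

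Sensor $i$ hears a set $\mathcal P^i$ of other sensors, its *parents*. We write $d=|\mathcal P^i|$. Cycles are allowed. The sensor's *history* at time $t$ is
$$x=(U^i_{1:t-1},U^{\mathcal P^i}_{1:t-1}).$$
It chooses $U^i_t$ from a finite nonempty set $\mathcal U^i(x)$, as a measurable function of $x$ and $Y^i_{1:t}$. These functions form its *strategy*. A *profile* consists of one strategy per sensor.

A *transcript* is an array $u=(u^j_t)_{j\le N,\,t\le T}$ that respects the decision sets. We consider only histories that occur in some transcript. The history at time 1 is denoted $\varnothing$.

A *pair* $(x,a)$ consists of a history and a decision $a\in\mathcal U(x)$. Its set of *children*, $\mathrm{ch}(x,a)$, consists of the histories at the next time that extend $x$ with own decision $a$. A pair at time $T$ has no children.

### B. System Cost

The cost $J(h,u)$ is any real function of the hypothesis and the transcript. A profile is *globally optimal* if it minimizes $\mathcal J=\mathbb E[J(H,U)]$.

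### C. Special Cases

*1) The stopping model.* Fix $M\ge2$. An active sensor either stops and sends one of $0,\dots,M-1$, or sends a blank $b$ and stays active. It must stop by time $T$, and after stopping it can send only $b$. With $K=2$ this is the model of [1].

A sensor has $(M(t-1)+1)^d$ active histories at time $t$. The number of pairs at which it stops is therefore
$$D=M\sum_{t=1}^T\bigl(M(t-1)+1\bigr)^d .$$
We call $D$ the size of its *decision table*.

*2) Binary sensors.* A sensor is *binary* if the hypotheses split into two classes such that each $f_t(\cdot|h)$ depends only on the class of $h$. The observation distributions are otherwise arbitrary, and different sensors may have different splits. We put $k=2$. We let $S_t\in[0,1]$ be the likelihood of $Y_{1:t}$ under the first class, divided by the sum of the two class likelihoods. When $K=2$, every sensor is binary.

*3) Pólya sensors.* A sensor is *Pólya* if
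$$f_t(y|h)=\exp\bigl(\theta_hy-\psi_t(h)\bigr), \tag{1}$$
and $\mu_t$ has a totally positive density $g_t$, either on $\mathbb R$ for all $t$ or on $\mathbb Z$ for all $t$. Total positivity means that
$$\det[g_t(w_j-s_l)]_{l,j=1}^n\ge0\quad\text{for all }n,\ s_1<\dots<s_n,\ w_1<\dots<w_n. \tag{2}$$
We let $k$ be the number of distinct $\theta_h$ and put $S_t=Y_1+\dots+Y_t$. Gaussian observations with known variance, Poisson observations and binomial observations are examples [14, Chs. 7–8].

*4) Energy sensors.* These are the Pólya sensors with $\theta_h<0$ and $g_t(y)=y^{m-1}/(m-1)!$ on $y>0$, for an integer $m\ge1$. Their observations are Erlang. This is the distribution of the energy of $m$ independent circular complex Gaussian samples whose common power depends on $H$.

For binary and Pólya sensors we write $r=\lfloor (k-1)/2\rfloor$.

### D. Signaling

A sensor signals through what it sends and when it sends it, and both may depend on what it hears. We count these possibilities by
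$$B(x,a)=\prod_{x'\in\mathrm{ch}(x,a)}B(x'),\qquad B(x)=\sum_{a\in\mathcal U(x)}B(x,a), \tag{3}$$
where an empty product is 1. Thus $B(x)$ is the number of plans from $x$ onward that use received symbols but ignore the sensor's own observations.

A decision $a$ is *final* at $x$ if $B(x,a)=1$, that is, if no choice remains after it. In the stopping model every stopping decision is final. If also $d=0$, the active history at time $t$ has $B(x)=M(T-t+1)$.

We will also use $E=\sum_x\binom{|\mathcal U(x)|}{2}$, summed over all histories of the sensor. In the stopping model, $E\le MD$.

## III. Information States

The posterior belief used in [1] depends on the other sensors' strategies. We use instead the local likelihood vector
$$\Lambda_t=f_1(Y_1)\cdots f_t(Y_t),\qquad f_t(y)=\bigl(f_t(y|h)\bigr)_{h\le K},$$
which does not.

**Definition 1.** Let real coefficients $c_h(x,a)$ be given for the pairs at time $T$. For $\lambda\in[0,\infty)^K$, put $V_x(\lambda)=\min_aQ_{x,a}(\lambda)$, where
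$$Q_{x,a}(\lambda)=\begin{cases}\displaystyle\sum_hc_h(x,a)\lambda_h&\text{at time }T,\\[2mm]\displaystyle\sum_{x'\in\mathrm{ch}(x,a)}\int V_{x'}\bigl(\lambda f_{t+1}(y)\bigr)\,\mu_{t+1}(dy)&\text{at time }t<T.\end{cases} \tag{4}$$
The *greedy strategy* for these coefficients chooses the first minimizer of $Q_{x,a}(\Lambda_t)$, in a fixed ordering of $\mathcal U(x)$.

Each density integrates to one, so the integral in (4) leaves linear forms unchanged. Backward induction shows that all $Q_{x,a}$ and $V_x$ are concave, positively homogeneous and Lipschitz. It also shows that $Q_{x,a}$ is linear when $a$ is final.

**Theorem 1.**

(i) For any fixed strategies of the other sensors, some greedy strategy is a best response.

(ii) There is a globally optimal profile in which every sensor uses a greedy strategy.

*Proof.* See Appendix A. ∎

The existence argument is of a standard kind; see [19], [20] for general results. The form of (ii) is what we need. Any property shared by all greedy strategies holds for all sensors at once in some global optimum.

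For a sensor satisfying (1), we have $\Lambda_t=\lambda_t(S_t)$, where
$$\lambda_t(s)_h=\exp\bigl(\theta_hs-\psi_1(h)-\dots-\psi_t(h)\bigr).$$
We write $Q_{x,a}(s)$ and $V_x(s)$ for the values at $\lambda_t(s)$. Then (4) becomes
$$Q_{x,a}=P_{t+1}\sum_{x'\in\mathrm{ch}(x,a)}V_{x'},\qquad (P_tF)(s)=\int F(s+y)\,\mu_t(dy). \tag{5}$$
Let $\mathcal H=\mathrm{span}\{e^{\theta_hs}\}$. Each $P_t$ maps $\mathcal H$ onto itself, and $Q_{x,a}\in\mathcal H$ whenever $a$ is final.

## IV. Counterexamples to four-threshold rules

With three or more hypotheses, the number of thresholds must be allowed to grow with both the horizon and the number of parents.

**Theorem 2.** Consider the stopping model with $M,T\ge2$, $d\ge0$ and $K=k\ge3$. Let sensor 1 be a unit-variance Gaussian sensor or an energy sensor, with any $k$ distinct parameters. Put
$$n=\begin{cases}MT-1,&d=0,\\ D-1-(M(T-1)+1)^d,&d\ge1,\end{cases}$$
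so that $n\ge D/2-1$. There are $d$ binary parents and a cost $J$ with the following property. In every globally optimal profile, the set of observations on which sensor 1 sends 0 at time 1 is not a union of fewer than $1+rn$ intervals, even up to a null set.

*Proof.* See Appendix B. ∎

The next example shows that (1) alone gives no bound in terms of $k$, $M$ and $T$.

*Example.* Take one sensor in the stopping model, with $M=T=2$ and $\theta=(-1,0,1)$. Let $Y_1$ be Gaussian, and let $\mu_2$ be uniform on $\{-4,-8,\dots,-4n\}$. By choosing $J$ we can give the stopping decisions any values in $\mathcal H$.

At time 2, give them the values $0$ and $\cosh s-2$. At time 1, give decision 0 the constant value $-1/(2n)$ and decision 1 the constant value 1. Then
$$Q_{\varnothing,b}(s)=\frac1n\sum_{j=1}^n\min\{0,\cosh(s-4j)-2\}.$$
This equals $-1/n$ at $s=4,8,\dots,4n$, and it equals $0$ at $s=2,6,\dots,4n+2$. Hence the optimal region for sending 0 at time 1 needs at least $n+1$ intervals, and $n$ is arbitrary.

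*Discussion.* In the example, the noise copies one reason for waiting to $n$ separate places. Total positivity rules out such copying. Each plan can then cut at most $r$ gaps in a stopping region. The construction for $d=0$ in Theorem 2 makes every plan do so.

## V. Parametric Characterization of Optimal Strategies

For a real function $F$, define two counts.

- $Z(F)$ is the supremum of the $n$ such that $F$ has strictly alternating signs at some $n+1$ increasing points.
- $\nu(F)$ is the supremum of the $n$ such that $F$ has the strict signs $+,-,+,\dots,-,+$ at some $2n+1$ increasing points.

Both are 0 if no such points exist. We write $Z_C$ when the points must lie in an interval $C$.

For a finite list $A$ of pairs at a common time, put
$$Q_A=\sum_{(x,a)\in A}Q_{x,a},\qquad B(A)=\prod_{(x,a)\in A}B(x,a).$$

**Lemma 1.** Consider a Pólya sensor with any coefficients. For all lists $A,A'$ at a common time and all $\ell\in\mathcal H$,
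$$\nu(Q_A-\ell)\le rB(A),\qquad Z(Q_A-Q_{A'}-\ell)\le(k-1)B(A)B(A').$$

*Proof.* See Appendix C. ∎

We can now state the main result.

**Theorem 3.** Every problem of Section II has a globally optimal profile in which each binary or Pólya sensor uses rules $U_t=\gamma_x(S_t)$ with the following properties.

(a) If $a$ is final at $x$, then $\{s:\gamma_x(s)=a\}$ is a union of at most
$$1+\left\lfloor\frac{k-1}{2}\right\rfloor\bigl(B(x)-1\bigr)$$
intervals.

(b) For a Pólya sensor, which may transmit any number of times, the number of thresholds of a rule $\gamma_x$ at time $t$ is at most
$$\min\Bigl\{(k-1)\sum_{a<a'}B(x,a)B(x,a'),\ \ (kE)^{2^{T-t}}\Bigr\}.$$

(c) For an energy sensor in the stopping model, each $\gamma_x$ has at most $\Phi^{\min\{d+1,T\}}D$ thresholds, where $\Phi=2M^2T^2(k+mT)$.

Each such sensor also has a best response with these properties to any fixed strategies of the others.

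*Proof.* By Theorem 1, it suffices to treat a greedy strategy.

For a binary sensor we use the concavity argument of [1]. By homogeneity the decision depends only on $x$ and $S_t$, outside the null event $\Lambda_t=0$. If $a$ is final, each normalized difference $Q_{x,a'}-Q_{x,a}$ is concave in $S_t$. The set where $a$ is the first minimizer is an intersection of sets on which these differences are positive or nonnegative. It is therefore an interval.

Now consider a Pólya sensor. To handle ties, put
$$\tilde Q_{x,a}(s)=Q_{x,a}(s)+\delta\,\mathrm{rank}(a)\,e^{\theta_1s}.$$
On any given finite set of points, the greedy decision is the unique minimizer of $\tilde Q_{x,a}$ once $\delta>0$ is small enough. The added term lies in $\mathcal H$.

Suppose that $a$ is final and that its region has at least $n+1$ components. Choose $2n+1$ increasing points, alternately inside and outside the region and starting inside. At these points $\min_{a'\ne a}(\tilde Q_{x,a'}-\tilde Q_{x,a})$ has signs $+,-,\dots,+$. Since $\tilde Q_{x,a}\in\mathcal H$, inequality (14) of Appendix C and Lemma 1 give
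$$n\le r\sum_{a'\ne a}B(x,a')=r\bigl(B(x)-1\bigr).$$
This proves (a).

A change of decision between $a$ and $a'$ at consecutive points is a strict sign change of $\tilde Q_{x,a}-\tilde Q_{x,a'}$. Hence the number of thresholds of $\gamma_x$ on an interval $C$ is at most
$$\sum_{a<a'}\ \sup_{\ell\in\mathcal H}Z_C(Q_{x,a}-Q_{x,a'}-\ell). \tag{6}$$
Lemma 1 now gives the first bound in (b). The second bound in (b) and part (c) are proved in Appendix D. ∎

**Corollary 1.** The following hold in the stopping model.

1. For every $K$, a binary sensor needs at most $2M$ thresholds per history.
2. For a Pólya sensor with $d=0$, each message at time $t$ needs at most $1+r(M(T-t+1)-1)$ intervals. At $t=1$ this is attained for all $k\ge3$ and $M,T\ge2$.
3. For a Pólya sensor with $k$ and $T$ fixed, a number of thresholds polynomial in $D$ suffices. For an energy sensor with $k$ and $m$ fixed, this holds uniformly in $T$.
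4. For an energy sensor with $k\ge3$, $m$, $M$ and $T$ fixed, the worst-case number of thresholds is $\Theta(D)$ as $d\to\infty$.

*Proof.* Combine Theorems 2 and 3. For the first claim of item 3, use $E\le MD\le D^2$. For the second, note that $D\ge MT$ and $D\ge(MT)^{d/2}$, so $(MT)^{d+1}\le D^3$. Also $\Phi\le(MT)^c$ for some $c=c(k,m)$. ∎

With $K=2$, item 1 gives Theorem 2 and Corollary 1 of [1], up to the treatment of ties. Indeed, with the other strategies fixed, the posterior of $h$ is proportional to $p_h\pi_h(x)\Lambda_t(h)$. Here $\pi_h(x)$ is the probability under $h$ of the received symbols in $x$, when the sensor's own decisions are fixed as in $x$. If both weights are positive, the posterior is a strictly monotone function of $S_t$. If one vanishes, both the posterior and the greedy decision are almost surely constant at $x$.

## VI. Discussion and Conclusions

The four-threshold theorem is the case of Theorem 3(a) in which the factor $\lfloor(k-1)/2\rfloor$ vanishes. This is why its count is independent of the horizon and the network. Once a sensor can distinguish three hypotheses, that independence fails. Under total positivity, an exact finite parametrization survives, even with repeated transmissions and full memory.

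Some questions remain. For Gaussian sensors with parents and a growing horizon, our upper bound is not polynomial in $D$, while the lower bound is linear. We do not know the true order. The lower bounds use the general costs allowed in [1], and special costs may need fewer thresholds. Finally, we do not give an efficient algorithm for finding the globally optimal thresholds.

## Appendix A: Proof of Theorem 1

We use the sequence form of a strategy, as in extensive games [21].

**Step 1: the cost is multilinear.** Fix a strategy of one sensor. Feed it the observations $y_{1:t}$ and the parents' symbols listed in $x$. Let $\rho_{x,a}(y_{1:t})$ be the indicator that it makes the own decisions listed in $(x,a)$. Then
$$0\le\rho_{x,a}\le1,\qquad\sum_a\rho_{\varnothing,a}=1,\qquad\sum_{a'}\rho_{x',a'}=\rho_{x,a}\quad\text{for }x'\in\mathrm{ch}(x,a). \tag{7}$$
For a pair $e$ at time $T$, put $\xi_h(e)=\int\rho_e\Lambda_T(h)\,d\mu_{1:T}$.

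Let $e^i(u)$ be the time-$T$ pair of sensor $i$ in a transcript $u$. By induction on time, $u$ occurs exactly when every sensor, fed its parents' symbols from $u$, makes its own decisions from $u$. These events concern different sensors' observations, so they are independent given $H$. Thus
$$\mathcal J=\sum_{h,u}p_hJ(h,u)\prod_i\xi^i_h\bigl(e^i(u)\bigr). \tag{8}$$
We use (8) to define $\mathcal J$ for all measurable families satisfying (7) almost everywhere.

**Step 2: best responses.** Fix such families for all $j\ne i$. Then $\mathcal J=\sum_{h,e}c_h(e)\xi^i_h(e)$, where
$$c_h(e)=p_h\sum_{u:\,e^i(u)=e}J(h,u)\prod_{j\ne i}\xi^j_h\bigl(e^j(u)\bigr). \tag{9}$$
Use these coefficients in Definition 1. Let $C_t$ be the sum of $\int\rho_{x,a}Q_{x,a}(\Lambda_t)\,d\mu_{1:t}$ over the pairs at time $t$. Then $C_T=\mathcal J$.

For $t<T$, equations (4) and (7) show that $C_t$ is also the sum of $\int\rho_{x',a'}V_{x'}(\Lambda_{t+1})\,d\mu_{1:t+1}$ over the pairs at time $t+1$. Telescoping gives
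$$\mathcal J=\int V_\varnothing(\Lambda_1)\,d\mu_1+\sum_{t=1}^T\ \sum_{(x,a)\text{ at }t}\int\rho_{x,a}\,[Q_{x,a}-V_x](\Lambda_t)\,d\mu_{1:t}. \tag{10}$$
Every term of the double sum is nonnegative, and all vanish for the greedy strategy. This proves (i).

**Step 3: a global optimum.** Give each $\rho_{x,a}$ the weak-* topology of $L^\infty(\mu_{1:t})$. The constraints (7) are closed, because they can be tested against integrable functions. By the Banach–Alaoglu theorem they define a compact set. Each $\xi_h(e)$ is continuous, so (8) attains its minimum.

Starting from a minimizer, replace the sensors' families one at a time by greedy best responses. By Step 2, the cost never increases. Each greedy strategy is a fixed function of $(x,\Lambda_t)$, so later replacements do not alter its form. After $N$ replacements we obtain the profile in (ii). ∎

## Appendix B: Proof of Theorem 2

Order the parameters as $\theta_1<\dots<\theta_k$. Let $\kappa>0$ be the smallest gap between them.

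**Step 1: exponential sums with separated dips.** For $1\le l<r$, consider the equation
$$(\theta_{2l+1}-\theta_{2l})(y_l-w_l)=(\theta_{2l+2}-\theta_{2l+1})(w_{l+1}-y_l). \tag{11}$$
Choose $y_l\in(l,l+1)$ so that $w=(1,\dots,r)$ solves these equations. Put $y_0=-\infty$ and $y_r=\infty$.

The equations make each $w_l$ a nonconstant affine function of $w_1$. Taking $n$ distinct values of $w_1$ close to 1 therefore gives solutions $(w_{j,1},\dots,w_{j,r})$, $j=1,\dots,n$, with $w_{j,l}\in(y_{l-1},y_l)$. These $nr$ points are positive and distinct.

Let $\chi_0$ be a continuous function with slope $\theta_{2l}$ on $(y_{l-1},y_l)$. For $j\ge1$, let $\chi_j$ be continuous and piecewise linear, with successive slopes $\theta_1,\theta_3,\dots,\theta_{2r+1}$ and kinks at $w_{j,1},\dots,w_{j,r}$. Normalize it by $\chi_j(w_{j,1})=\chi_0(w_{j,1})$. By (11), $\chi_j=\chi_0$ at every $w_{j,l}$. Comparing slopes gives
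$$\chi_j(w)-\chi_0(w)\ge\kappa\min_l|w-w_{j,l}|.$$

These functions are convex, so we can write
$$\chi_0(w)=\max_{1\le l\le r}(\theta_{2l}w+\beta_l),\qquad\chi_j(w)=\max_{0\le l\le r}(\theta_{2l+1}w+\alpha_{j,l}).$$
For a large $L>0$, define elements of $\mathcal H$ by
$$v_0(s)=\sum_{l=1}^re^{\theta_{2l}s+L\beta_l},\qquad v_j(s)=\frac1{r+1}\sum_{l=0}^re^{\theta_{2l+1}s+L\alpha_{j,l}}.$$
Let $W$ be the set of all points $Lw_{j,l}$. Comparing each sum with its largest term gives
$$v_j(Lw_{j,l})\le v_0(Lw_{j,l}),\qquad\frac{v_j(s)}{v_0(s)}\ge\frac{e^{\kappa\,\mathrm{dist}(s,W)}}{r(r+1)}. \tag{12}$$

For $0\le j\le n$, let $\hat v_j$ be the linear form with $\hat v_j(\lambda_1(s))=v_j(s)$. Its coefficients are nonnegative. The ratios $\lambda_T(s)_h/\lambda_1(s)_h$ are positive constants. By (12), there is therefore a constant $R_0$, independent of $L$, such that
$$\hat v_j(\lambda_T(s))\ge3\hat v_0(\lambda_T(s))\quad\text{if }j\ge1\text{ and }\mathrm{dist}(s,W)>R_0. \tag{13}$$

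**Step 2: the stopping costs.** Give the active histories positive weights with $\omega(\varnothing)=1$ and, before time $T$,
$$\omega(x)=\sum_{x'\in\mathrm{ch}(x,b)}\omega(x').$$
Prescribe the linear forms of the $D$ stopping pairs as follows.

- Put $Q_{\varnothing,0}=0$.
- If $d\ge1$, put $Q_{x,0}=\omega(x)\hat v_0$ for each active history $x$ at time $T$. Call these the *default* pairs.
- Number the remaining $n$ stopping pairs. If $(x,a)$ is the $j$th, put $Q_{x,a}=\omega(x)\hat v_0+\hat v_j-3\hat v_0$.

Let $F(s)=\min_{a\ne0}Q_{\varnothing,a}(s)$. We show that $F$ alternates in sign.

Consider the plan that stops at the $j$th pair if it reaches that history, and otherwise waits for a default pair. When $d=0$, the second case does not arise. The weights of the histories at which the plan stops sum to 1. Since the integral in (4) preserves linear forms, $F\le v_j-2v_0$. By (12), $F<0$ on $W$.

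For a lower bound, put
$$\Delta_{j,T}=(3\hat v_0-\hat v_j)^+,\qquad\Delta_{j,t}(\lambda)=\int\Delta_{j,t+1}\bigl(\lambda f_{t+1}(y)\bigr)\,\mu_{t+1}(dy).$$
Then $\Delta_{j,t}\ge(3\hat v_0-\hat v_j)^+$. For every active history $x$ at time $t$ and every pair $(x,a)\ne(\varnothing,0)$, backward induction gives
$$Q_{x,a}\ge\omega(x)\hat v_0-\sum_j\Delta_{j,t}.$$
The sum is over the numbered pairs located at $x$ or its descendants. Using (13) at time $T$, we obtain
$$F(s)\ge v_0(s)\Bigl[1-3n\max_h\mathbb P\bigl(\mathrm{dist}(s+Y_2+\dots+Y_T,W)\le R_0\mid H=h\bigr)\Bigr].$$

Fix positive points $z_0<\dots<z_{nr}$ that strictly interlace the $w_{j,l}$. The distance from each $Lz_i$ to $W$ grows linearly in $L$, so the probability above tends to zero at these points. Thus, for large $L$, the continuous function $F$ has signs $+,-,\dots,+$ at $2nr+1$ positive points.

By (10), every best response sends 0 almost everywhere near each $Lz_i$, and almost nowhere near each point of $W$. This requires at least $nr+1$ intervals.

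**Step 3: the network.** Give the parents no incoming links. At time 1, each parent observes a variable $O$ with $MT$ values. Its law has full support and depends only on whether $H=1$, and its values have distinct likelihood ratios. The parent's later observations are constant.

Identify the parent's $MT$ possible outcomes (stopping time, message) with the values of $O$. For outcome $o$, charge it
$$\bigl(\mathbf 1_{\{H=1\}}-\mathbb P(H=1\mid O=o)\bigr)^2.$$
Reporting $O$ is the unique optimal map from observations to outcomes. There are finitely many such maps, so every other one loses at least a fixed positive amount.

When all parents report truthfully, the received symbols in each history $x$ of sensor 1 have probability $\pi_h(x)>0$ under each $h$. If $d=0$, put $\pi_h(x)=1$. When sensor 1 stops at $(x,a)$ in a transcript $u$, let $J^1(h,u)$ be the $h$th coefficient of the prescribed form $Q_{x,a}$, divided by $p_h\pi_h(x)$. By (9), the cost $J^1$ produces exactly the forms of Step 2.

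Let $J$ be the sum of the parents' charges and $\varepsilon J^1$. Since $J^1$ is bounded, for small $\varepsilon>0$ every globally optimal profile has truthful parents. Sensor 1 cannot affect their charges, so it must minimize $\mathbb E[J^1]$. Step 2 now applies. ∎

## Appendix C: Proof of Lemma 1

We use two classical facts.

- A nonzero real function $\sum_jq_j(s)e^{\theta_js}$, with distinct exponents and polynomials $q_j$, has fewer than $\sum_j(1+\deg q_j)$ real zeros. This follows by repeated use of Rolle's theorem. In particular, $Z\le k-1$ and $\nu\le r$ on $\mathcal H$.
- If all minors of a matrix $G$ are nonnegative, then $Z(Gv)\le Z(v)$ for every vector $v$. If equality holds and $Gv\ne0$, the first nonzero entries of $Gv$ and $v$ have the same sign [15, Ch. 3].

**Step 1: averaging.** Let $F$ be measurable, with $|F|$ bounded by an element of $\mathcal H$. We claim that $Z(P_tF)\le Z(F)$ and $\nu(P_tF)\le\nu(F)$.

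We may assume that $F\not\equiv0$ and $Z(F)=n<\infty$. Split the line into consecutive intervals $I_0,\dots,I_n$ on which $F$ has alternating weak signs $\epsilon_j$ and is not identically zero. For increasing points $s_l$,
$$(P_tF)(s_l)=\sum_jG_{lj}\epsilon_j,\qquad G_{lj}=\int_{I_j}g_t(w-s_l)\,|F(w)|\,dw,$$
with sums in the lattice case. By multilinearity of determinants and (2), all minors of $G$ are nonnegative.

Hence a strictly alternating pattern of $P_tF$ either has at most $n$ points, or has $n+1$ points and starts with $\epsilon_0$. In both cases the same pattern occurs in $F$. This proves the claim.

**Step 2: minima.** For finite families of functions on any interval,
$$\nu\bigl(\min_jF_j\bigr)\le\sum_j\nu(F_j), \tag{14}$$
$$Z\bigl(\min_jF_j-\min_lG_l\bigr)\le\sum_{j,l}Z(F_j-G_l). \tag{15}$$

For (14), take a pattern $+,-,\dots,+$ of the minimum. Every $F_j$ is positive at all the positive points. Assign each negative point to some $F_j$ that is negative there. At most $\nu(F_j)$ points are assigned to $F_j$.

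For (15), take two consecutive points of an alternating pattern. Choose $j$ minimizing $F_j$ at the negative point, and $l$ minimizing $G_l$ at the positive point. Then $F_j-G_l$ is negative at the former and positive at the latter. Assign the gap between the two points to $(j,l)$. At most $Z(F_j-G_l)$ gaps are assigned to $(j,l)$.

**Step 3: induction.** At time $T$, all the functions in the lemma lie in $\mathcal H$ and $B(A)=B(A')=1$. The bounds hold.

Let $t<T$, and list all children of all pairs in $A$. A choice $\alpha$ of one decision for each entry of this list gives a list $A_\alpha$ of pairs at time $t+1$. A sum of separate minima is the minimum over joint choices. Therefore (5) and (3) give
$$Q_A=P_{t+1}\min_\alpha Q_{A_\alpha},\qquad\sum_\alpha B(A_\alpha)=B(A).$$
Define $A'_\beta$ in the same way, and write $\ell=P_{t+1}\ell'$ with $\ell'\in\mathcal H$. Steps 1 and 2 and the induction hypothesis give
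$$\nu(Q_A-\ell)\le\sum_\alpha\nu(Q_{A_\alpha}-\ell')\le rB(A),$$
$$Z(Q_A-Q_{A'}-\ell)\le\sum_{\alpha,\beta}Z(Q_{A_\alpha}-Q_{A'_\beta}-\ell')\le(k-1)B(A)B(A').$$
This completes the induction. ∎

## Appendix D: Completion of the proof of Theorem 3

### The second bound in (b)

If $E=0$, the sensor has no choices and the bound is trivial. Assume $E\ge1$. Let $\mathcal W_t$ be the span of $\mathcal H$ and all $Q_{x,a}$ at time $t$. Put $z_t=1+\sup_{F\in\mathcal W_t}Z(F)$. Then $z_T\le k$.

By (6), the rules at time $t$ have at most $E(z_t-1)$ thresholds in total. So the line splits into at most $Ez_t$ intervals on which all these rules are constant. On each such interval, every $V_x$ at time $t$ agrees with a member of $\mathcal W_t$.

Every member of $\mathcal W_{t-1}$ has the form $P_tF$, where $F$ is a linear combination of these $V_x$ and elements of $\mathcal H$. An alternating sequence for $F$ has at most $z_t$ points in each interval. Step 1 of Appendix C then gives $z_{t-1}\le Ez_t^2$.

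Thus $Ez_{t-1}\le(Ez_t)^2$, and so $Ez_t\le(kE)^{2^{T-t}}$. This proves the bound. ∎

### Part (c)

Put $q=k+mT$. Let $\mathcal E$ be the span of $\mathcal H$ and the polynomials of degree less than $mT$. This space is closed under differentiation, and $Z\le q-1$ on it.

For an energy sensor,
$$(P_tF)(s)=\int_s^\infty\frac{(w-s)^{m-1}}{(m-1)!}F(w)\,dw.$$
The value functions are continuous and decay exponentially at $+\infty$. Hence, at each active history before time $T$, the function $Q_{x,b}$ is $m$ times continuously differentiable and
$$\Bigl(-\frac d{ds}\Bigr)^mQ_{x,b}=\sum_{x'\in\mathrm{ch}(x,b)}V_{x'}. \tag{16}$$

**Step 1: break sets.** A finite set is a *break set* for an active history $x$ if the rules at $x$ and at all its active descendants are constant on each component of its complement. Break sets exist by (b). Let $R(x)$ be one plus the size of a smallest break set.

On each such component, $V_x$ agrees with an element of $\mathcal H$ plus a polynomial of degree less than $m(T-t)$, where $t$ is the time of $x$. If the rule stops on that component, the polynomial is zero. Otherwise the claim follows by backward induction: integrate (16) $m$ times and use $\theta_h\ne0$. In particular, $V_x$ agrees there with an element of $\mathcal E$.

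**Step 2: a period of silence.** Start from $x_t=x$. For $t\le j<T$, let $x_{j+1}$ be the child of $(x_j,b)$ in which every parent sends $b$. Call all other children of these pairs *side histories*.

Take the union of smallest break sets for the side histories. Its complement has at most $1+\sum_{x'\text{ side}}R(x')$ components. Fix one component $C$, and put
$$\zeta_j=\sup_{\varphi\in\mathcal E}Z_C(Q_{x_j,b}-\varphi)\quad(j<T),\qquad\zeta_T=0.$$

On $C$, every side value function agrees with an element of $\mathcal E$. So (16) shows that for each $\varphi\in\mathcal E$ there is $\varphi_1\in\mathcal E$ with
$$\Bigl(-\frac d{ds}\Bigr)^m(Q_{x_j,b}-\varphi)=V_{x_{j+1}}-\varphi_1\quad\text{on }C.$$
By the mean value theorem, one differentiation lowers $Z_C$ by at most one. The function $V_{x_{j+1}}$ is the minimum of $M$ elements of $\mathcal H$ and, if $j+1<T$, of $Q_{x_{j+1},b}$. Hence (15) gives
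$$\zeta_j\le m+M(q-1)+\zeta_{j+1},\qquad\text{so}\qquad\zeta_j\le(T-1)(M+1)q.$$

By (6), the number of thresholds of each $\gamma_{x_j}$ in $C$ is at most
$$\binom M2(q-1)+M\zeta_j\le2M^2Tq-1.$$
There are at most $T$ such rules, so together they cut $C$ into at most $\Phi$ pieces. Therefore
$$R(x)\le\Phi\Bigl(1+\sum_{x'\text{ side}}R(x')\Bigr). \tag{17}$$

**Step 3: counting.** Let $n(x)$ be the number of active time-$T$ histories that equal or descend from $x$. Let $d(x)$ be the number of parents that have not stopped in $x$, and put
$$\sigma(x)=\min\{d(x)+1,\ T-t+1\}.$$
A side history is later than $x$ and has fewer such parents, so $\sigma(x')\le\sigma(x)-1$. Also $\sum_{x'\text{ side}}n(x')=n(x)-1$. Backward induction in (17) gives
$$R(x)\le\Phi\bigl(1+\Phi^{\sigma(x)-1}(n(x)-1)\bigr)\le\Phi^{\sigma(x)}n(x).$$

At the initial history, $\sigma(\varnothing)=\min\{d+1,T\}$ and $n(\varnothing)=(M(T-1)+1)^d\le D/2$. Counting each break point as an interval of its own, every rule has fewer than $2R(\varnothing)\le\Phi^{\min\{d+1,T\}}D$ thresholds. ∎
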